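# Multivalued mixed variational inequalities in Banach spaces without convexity or compactness of the values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a multivalued mixed variational inequality on a weakly compact convex subset of any Banach space has a solution when its cost operator is projectively cocoercive and has nonempty norm closed values. The values need not be convex, compact or bounded. Under a weaker projective condition, which combines monotonicity with a Lipschitz bound, a solution exists if the values are weak\* compact. It may fail to exist if they are only closed. In reflexive spaces, closed bounded values suffice once the weaker condition holds on a uniform neighborhood of the constraint set, and the convex term may then be replaced by a maximal monotone operator with bounded domain. A Browder–Minty surjectivity theorem for such nonconvex-valued mappings follows.

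*Keywords:* Multivalued mixed variational inequality; Projective cocoerciveness; Nonconvex values; Maximal monotone operator; Variational principle

## 1. Introduction

Let $X$ be a real Banach space, $C\subset X$ a nonempty closed convex set and $\varphi:C\to\mathbb R$ a convex lower semicontinuous function. Given $F:C\to 2^{X^*}$ with nonempty norm closed values, we study the problem

$$\text{Find } x^*\in C \text{ and } w^*\in F(x^*) \text{ such that }\quad \langle w^*,y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge 0\quad\forall y\in C. \tag{1.1}$$

The classical existence theory for monotone problems (see [3,6,12,16]) passes to weak limits. This produces an element of the weak\* closed convex hull of $F(x^*)$, so the values are taken to be convex. Convex values are also assumed in the solvability theorems for relaxed one-sided Lipschitz mappings (see [9] for this notion and [19] for results in Hilbert spaces).

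Alleche [1], extending work of Anh and Muu [2], showed that in $\mathbb R^n$ the values of a projectively cocoercive mapping need not be convex. He presented this as a step towards optimal existence conditions. The method rests on the nonexpansiveness of $x\mapsto x-F(x)/\alpha$. In a Hilbert space it can be combined with Nadler's theorem [17] when this mapping is a contraction, or with Lim's theorem [15] when the values are compact. In a general Banach space the mapping is not even defined.

We use a different method, under one of the following conditions on a set $M\subset X$. Each requires that for all $x,x'\in M$, $w\in F(x)$ and $\varepsilon>0$ there be some $w'\in F(x')$ with

$$\|w-w'\|\le L\|x-x'\|+\varepsilon\quad\text{and}\quad\langle w-w',x-x'\rangle\ge-\varepsilon, \tag{$M_L$}$$

respectively

$$\gamma\|w-w'\|^2\le\langle w-w',x-x'\rangle+\varepsilon. \tag{$C_\gamma$}$$

Here $L,\gamma>0$ are constants. The projectively $\gamma$-cocoercive mappings of [1,2] satisfy $(C_\gamma)$, and $(C_\gamma)$ implies $(M_{1/\gamma})$. We prove the following.

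1. If $C$ is weakly compact and $F$ satisfies $(C_\gamma)$ on $C$, then (1.1) has a solution. The same holds under $(M_L)$ if the values are weak\* compact (Theorem 3.2).
2. Under $(M_L)$ on $C$ alone, closed bounded values are not enough, even for a compact set $C$ in a Hilbert space (Example 3.1).
3. If $X$ is reflexive, $A$ is maximal monotone, $F$ has closed bounded values and satisfies $(M_L)$ on each ball, and $A+F$ is coercive, then $A+F$ is onto (Corollary 4.2).

We also give local versions with a boundary condition of Leray–Schauder type. We know of no earlier existence theorem of this kind in general reflexive spaces that assumes neither convexity nor any compactness of the values.

The main step is to produce approximate solutions that converge in norm, although there is no norm compactness and no strong monotonicity. For this we minimize a regularized gap function jointly over the graph of $F$, the regularization parameter and a linear tilt of the regularizing term. The last section compares the results with those obtainable from equilibrium problems.

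## 2. Preliminaries and gap function formulation

All multivalued mappings denoted by $F$ have nonempty norm closed values. Condition $(M_L)$ gives $\operatorname{dist}(w,F(x'))\le L\|x-x'\|$ for $w\in F(x)$. Hence the graph $\operatorname{gph}F$ over a closed set is norm closed.

In this section $C$ is nonempty, convex and weakly compact. We call $K:C\times C\to\mathbb R$ *admissible* if, for all $x,y\in C$:

- $K(x,x)=0$;
- $K(x,\cdot)$ is convex and lower semicontinuous;
- $K(\cdot,y)$ is concave and upper semicontinuous.

The associated *gap function* is

$$g(x,w)=\sup_{y\in C}\{\langle w,x-y\rangle-K(x,y)\}\ge0 .$$

It is finite, since $K(x,\cdot)$ is bounded below on $C$, and it is norm lower semicontinuous. For $K(x,y)=\varphi(y)-\varphi(x)$, the solutions of (1.1) are the zeros of $g$ on $\operatorname{gph}F$.

A norm $|\cdot|$ is *locally uniformly convex* if $2|y_n|^2+2|y|^2-|y_n+y|^2\to0$ implies $y_n\to y$. The next statement combines the factorization theorem of [7], Troyanski's renorming theorem [21], and the duality between convexity and smoothness (see [8]).

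**Theorem 2.1.** *There is a reflexive Banach space $(Y,|\cdot|)$, continuously embedded in $X$, such that $C$ is a bounded subset of $Y$, the norm of $Y$ is locally uniformly convex, and the square of the dual norm is continuously Fréchet differentiable on $Y^*$.*

We fix such a space, write $|\cdot|$ also for the dual norm, and put $R=\sup_{y\in C}|y|$. The set $C$ is closed, convex and bounded in $Y$, so it is weakly compact there.

We need the variational principles of Ekeland [10] and of Borwein and Preiss [4]. The form of the latter used below is a special case of [5, Theorem 2.5.2].

**Theorem 2.2.**

1. *Let $V$ be a real lower semicontinuous function, bounded below on a complete metric space $(S,d)$. For each $\eta>0$ there is $s\in S$ such that $V(s)\le\inf V+\eta$ and $V(s')\ge V(s)-\eta^2d(s,s')$ for all $s'\in S$.*
2. *Let $\Theta:Y^*\times X^*\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. There is a sequence $(p_i,v_i)\to(p^*,v^*)$ such that*
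$$\Theta(p,v)+\sum_{i\ge1}2^{-i}\big(|p-p_i|^2+\|v-v_i\|\big)$$
*attains its minimum at $(p^*,v^*)$.*

Let $F$ have closed graph over $C$, and let $K$ be admissible. The set

$$S=\{s=(x,w,\lambda,p)\mid (x,w)\in\operatorname{gph}F,\ \lambda\ge1,\ p\in Y^*\}$$

is complete for the metric

$$d(s,s')=\|x-x'\|+\|w-w'\|+|\log\lambda-\log\lambda'|+|p-p'|.$$

For $s\in S$ and $y\in C$, define

$$u_s(y)=\lambda\big(\langle w,x-y\rangle-K(x,y)\big)+\langle p,y\rangle-|y|^2,\qquad \Psi(s)=\sup_{y\in C}u_s(y).$$

This is a variant of Fukushima's regularized gap function [11], with $1/\lambda$ as the regularization parameter. The regularizing term is not centered at $x$; its position is governed by the free variable $p$. As a supremum of lower semicontinuous functions, $\Psi$ is lower semicontinuous on $S$. Moreover,

$$\Psi(s)\ge\lambda g(x,w)-R|p|-R^2. \tag{2.1}$$

**Lemma 2.3.** *The function $u_s$ has a unique maximizer $h(s)\in C$, and every maximizing sequence converges to $h(s)$ in $Y$.*

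**Proof.** The function $u_s$ is concave and upper semicontinuous on the weakly compact set $C\subset Y$, so it has a maximizer $h$. Since $u_s+|\cdot|^2$ is concave, for $y\in C$ we have

$$u_s(h)\ge u_s\Big(\frac{y+h}2\Big)\ge\frac{u_s(y)+u_s(h)}2+\frac{2|y|^2+2|h|^2-|y+h|^2}4 .$$

Along a maximizing sequence the last fraction tends to $0$. Local uniform convexity completes the proof. □

The next lemma shows that moving $x$ towards $h(s)$ compensates, to first order, for an increase of $\lambda$. The coupling of step and weight is the one familiar from averaging methods such as [18].

**Lemma 2.4.** *Fix $s=(x,w,\lambda,p)\in S$ and put $h=h(s)$. The following hold as $\tau\downarrow0$.*

1. *For each $q\in Y^*$, $\ \Psi(x,w,\lambda,p+\tau q)\le\Psi(s)+\tau\langle q,h\rangle+o(\tau)$.*
2. *Let $x_\tau=x+\tau(h-x)$ and $\lambda_\tau=\lambda/(1-\tau)$, and let $w_\tau\in F(x_\tau)$ satisfy $\|w_\tau-w\|=O(\tau)$. Then $s_\tau=(x_\tau,w_\tau,\lambda_\tau,p)$ satisfies*
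$$\Psi(s_\tau)\le\Psi(s)-\lambda\langle w_\tau-w,h-x\rangle+o(\tau).$$

**Proof.** Let $y_\tau$ maximize $u_s+\tau\langle q,\cdot\rangle$ on $C$. Then $u_s(y_\tau)\to\Psi(s)$, so $y_\tau\to h$ in $Y$. The maximum is at most $\Psi(s)+\tau\langle q,y_\tau\rangle$, which proves the first statement.

For the second, put $\mu_\tau=\lambda_\tau-\lambda=O(\tau)$, so that $\lambda_\tau x_\tau=\lambda x+\mu_\tau h$. Concavity of $K(\cdot,y)$ gives $u_{s_\tau}\le u_s+r_\tau$, where

$$r_\tau(y)=\lambda\langle w_\tau-w,x-y\rangle+\mu_\tau\big(\langle w_\tau,h-y\rangle-K(h,y)\big).$$

Now let $y_\tau$ maximize the concave upper semicontinuous function $u_s+r_\tau$ on $C$. We have $r_\tau(h)=O(\tau)$, and $\sup_Cr_\tau\le O(\tau)$ because $K(h,\cdot)$ is bounded below. Therefore

$$u_s(y_\tau)\ge u_s(h)+r_\tau(h)-r_\tau(y_\tau)\ge\Psi(s)-O(\tau).$$

By Lemma 2.3, $y_\tau\to h$ in $Y$, hence in $X$. In particular $\liminf K(h,y_\tau)\ge K(h,h)=0$. It follows that

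$$\Psi(s_\tau)-\Psi(s)\le r_\tau(y_\tau)\le\lambda\langle w_\tau-w,x-h\rangle+o(\tau).\qquad\square$$

## 3. Solutions on weakly compact sets

All our existence results rest on the following theorem.

**Theorem 3.1.** *Let $C$ be a nonempty weakly compact convex subset of a Banach space $X$, and let $K$ be admissible. Let $F$ have nonempty norm closed values and satisfy $(M_L)$ on $C$. Then there are $x^*\in C$ and $(x_n,w_n)\in\operatorname{gph}F$ such that*

$$\|x_n-x^*\|\to0\qquad\text{and}\qquad g(x_n,w_n)\to0 .$$

*If $F$ satisfies $(C_\gamma)$ on $C$, they can be chosen so that $(w_n)_n$ also converges in norm.*

**Proof.** We treat the two cases together. Under $(M_L)$ alone, put $\kappa=b=0$. Under $(C_\gamma)$, put $\kappa=1$ and $b=L=1/\gamma$. Let $D$ be the diameter of $C$ in $X$.

*Step 1: choice of $x^*$.* On $S$ define

$$E_0(s)=\Psi(s)+|p|^2+\frac b\lambda,\qquad \pi(s)=(p,\kappa w)\in Y^*\times X^*.$$

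By (2.1), $E_0$ is bounded below. With the convention $\inf\emptyset=+\infty$, put

$$\Theta(z)=\lim_{r\downarrow0}\ \inf\{E_0(s)\mid s\in S,\ \|\pi(s)-z\|<r\}.$$

This function is proper, lower semicontinuous and bounded below, and $\Theta\circ\pi\le E_0$. Take $(p_i,v_i)\to(p^*,v^*)$ as in Theorem 2.2(2), and let $m$ be the minimum value obtained there. Define

$$Q(p)=|p|^2+|p-p^*|^2+\sum_{i\ge1}2^{-i}|p-p_i|^2,$$

$$\ell(w)=\|\kappa w-v^*\|+\sum_{i\ge1}2^{-i}\|\kappa w-v_i\|,$$

$$E(s)=\Psi(s)+Q(p)+\ell(w)+\frac b\lambda .$$

Then

$$E(s)\ge m+|p-p^*|^2+\|\kappa w-v^*\|\quad\forall s\in S,\qquad\inf_SE=m. \tag{3.1}$$

The inequality follows from $\Theta\circ\pi\le E_0$. For the equality, take a sequence along which $\pi(s)\to(p^*,v^*)$ and $E_0(s)\to\Theta(p^*,v^*)$.

The function $\ell$ is $2\kappa$-Lipschitzian. The function $Q$ is continuously Fréchet differentiable, since the differentiated series converges uniformly on bounded sets. Its derivative takes values in $Y^{**}=Y$. We set

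$$x^*=-Q'(p^*)\in Y\subset X .$$

*Step 2: a direction in which $E$ does not increase.* Fix $s=(x,w,\lambda,p)\in S$, and let $h$, $x_\tau$ and $\lambda_\tau$ be as in Lemma 2.4. Choose $w_\tau\in F(x_\tau)$ by $(M_L)$, respectively $(C_\gamma)$, with $\varepsilon=\tau^3$. In both cases $\|w_\tau-w\|\le LD\tau+o(\tau)$. Hence

$$d(s,s_\tau)\le c\tau+o(\tau),\qquad c=(1+L)D+1. \tag{3.2}$$

We claim that

$$E(s_\tau)\le E(s)+o(\tau). \tag{3.3}$$

If $\kappa=b=0$, then $\ell$ is constant and $\langle w_\tau-w,h-x\rangle\ge-\tau^2$, so (3.3) follows from Lemma 2.4.

Under $(C_\gamma)$, put $a_\tau=\|w_\tau-w\|/\tau$. Then $\langle w_\tau-w,h-x\rangle\ge\gamma\tau a_\tau^2-\tau^2$. Since $1/\lambda_\tau=(1-\tau)/\lambda$, Lemma 2.4 gives

$$E(s_\tau)-E(s)\le\tau\Big(-\lambda\gamma a_\tau^2+2a_\tau-\frac1{\lambda\gamma}\Big)+o(\tau)=-\frac{\tau}{\lambda\gamma}(\lambda\gamma a_\tau-1)^2+o(\tau).$$

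This proves (3.3).

*Step 3: almost stationary points.* For $0<\eta<1$, apply Theorem 2.2(1) to

$$V_\eta(s)=E(s)+\eta\Big(\|x-x^*\|+\frac1\lambda\Big).$$

We obtain a point $s^\eta=(x^\eta,w^\eta,\lambda^\eta,p^\eta)$. Put $h^\eta=h(s^\eta)$. The expression in parentheses is nonnegative and bounded on $S$, so $E(s^\eta)\le m+O(\eta)$. By (3.1),

$$p^\eta\to p^*\qquad\text{and}\qquad\kappa w^\eta\to v^*\qquad\text{as }\eta\downarrow0. \tag{3.4}$$

We use Ekeland's inequality in two directions. First replace $p^\eta$ by $p^\eta+\tau q$. Lemma 2.4(1) yields

$$\langle q,h^\eta+Q'(p^\eta)\rangle\ge-\eta^2|q|\quad\forall q\in Y^*.$$

Thus $|h^\eta+Q'(p^\eta)|\le\eta^2$. By (3.4) and the continuity of $Q'$, we have $h^\eta\to x^*$ in $Y$ and in $X$. In particular $x^*\in C$.

Next compare $s^\eta$ with the points $s_\tau$ built from it in Step 2. We have

$$\|x_\tau-x^*\|\le(1-\tau)\|x^\eta-x^*\|+\tau\|h^\eta-x^*\|.$$

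Together with (3.2) and (3.3), this gives, for fixed $\eta$,

$$-\eta^2c\tau\le\eta\tau\Big(\|h^\eta-x^*\|-\|x^\eta-x^*\|-\frac1{\lambda^\eta}\Big)+o(\tau).$$

Dividing by $\eta\tau$ and letting $\tau\downarrow0$, we obtain

$$\|x^\eta-x^*\|+\frac1{\lambda^\eta}\le\|h^\eta-x^*\|+c\eta .$$

Hence $x^\eta\to x^*$ and $\lambda^\eta\to+\infty$ as $\eta\downarrow0$.

Finally, $\Psi\le E$, so (2.1) shows that $\lambda^\eta g(x^\eta,w^\eta)$ stays bounded. Therefore $g(x^\eta,w^\eta)\to0$. When $\kappa=1$, (3.4) also gives $w^\eta\to v^*$. Any sequence $\eta_n\downarrow0$ provides the required points. □

**Theorem 3.2.** *Let $C$ be a nonempty weakly compact convex subset of a Banach space, let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $F$ have nonempty norm closed values. Assume one of the following:*

1. *$F$ satisfies $(C_\gamma)$ on $C$;*
2. *$F$ satisfies $(M_L)$ on $C$ and has weak\* compact values.*

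*Then (1.1) has a solution. More generally, for every admissible $K$ there is $(x^*,w^*)\in\operatorname{gph}F$ with $\langle w^*,y-x^*\rangle+K(x^*,y)\ge0$ for all $y\in C$.*

**Proof.** Take $x^*$ and $(x_n,w_n)$ from Theorem 3.1. In the first case $w_n\to w^*$ in norm. The graph is closed and $g$ is lower semicontinuous, so $w^*\in F(x^*)$ and $g(x^*,w^*)=0$.

In the second case choose $w_n'\in F(x^*)$ with $\|w_n'-w_n\|\to0$. The sequence $(w_n')_n$ is bounded and has a weak\* cluster point $w^*\in F(x^*)$. For each $y\in C$,

$$\langle w^*,x^*-y\rangle\le\limsup_n\,\langle w_n,x_n-y\rangle\le\limsup_nK(x_n,y)\le K(x^*,y).\qquad\square$$

As in [1], it is enough to impose the hypotheses on a ball. We write $J$ for the normalized duality mapping, and $\varphi_C$ for $\varphi$ extended by $+\infty$ outside $C$.

**Corollary 3.3.** *Let $C$ be closed and convex, $\varphi:C\to\mathbb R$ convex and lower semicontinuous, $x_0\in C$ and $r>0$. Suppose that $C\cap\overline B(x_0,r)$ is weakly compact and that $F$ satisfies the hypotheses of Theorem 3.2 on this set. If*

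$$0\notin F(x)+\partial\varphi_C(x)+tJ(x-x_0)\qquad\text{for } x\in C,\ \|x-x_0\|=r,\ t>0,$$

*then (1.1) has a solution in $\overline B(x_0,r)$.*

**Proof.** Let $(x^*,w^*)$ solve the problem on $C\cap\overline B(x_0,r)$. The indicator function of the ball is continuous at $x_0\in C$. By the subdifferential sum rule, $-w^*$ is the sum of an element of $\partial\varphi_C(x^*)$ and a normal to the ball at $x^*$. The boundary condition forces this normal to vanish. □

**Remark 3.1.** The boundary condition in [1, Theorem 4.2] is a different one, formulated with the radial retraction $f_r$ onto the ball. The existence statement of that theorem also extends to closed convex subsets of a Hilbert space.

Let $F$ be bounded and satisfy $(C_\gamma)$ on $C\cap\overline B(x_0,r)$. Let $\alpha\ge1/(2\gamma)$, and let $P$ be the proximal mapping of $\varphi_C/\alpha$. The mapping $T=(I-F/\alpha)\circ f_r\circ P$ is nonexpansive for the Hausdorff metric, so $I-T$ satisfies $(C_{1/2})$. Apply Theorem 3.2 to $I-T$ on a closed ball containing the range of $T$, with zero convex term. We get $z$ and $z'\in T(z)$ such that $\langle z-z',y-z\rangle\ge0$ on that ball. Taking $y=z'$ gives $z=z'$.

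Thus $x=f_r(Pz)$ satisfies $x=f_r(P(x-w/\alpha))$ for some $w\in F(x)$. The boundary condition of [1] then gives $x=P(x-w/\alpha)$, which is (1.1).

The following example shows that the alternatives in Theorem 3.2 cannot be replaced by $(M_L)$ alone.

**Example 3.1.** Let $X=\ell^2\times\ell^2$, $a_k=1/k$ and $\varphi=0$. Let $C$ be the compact convex set $\{(x,0)\mid |x_k|\le a_k\ \forall k\ge1\}$, whose points we denote by $x$. For $\sigma\in\{-1,1\}^{\mathbb N}$ put

$$v_k^\sigma(x)=\sigma_k\min\{a_k,(2\sigma_1x_1-a_1)_+,\dots,(2\sigma_{k-1}x_{k-1}-a_{k-1})_+\},$$

$$G^\sigma(x)=\big(5^{-k}(x_k-v_k^\sigma(x))\big)_{k\ge1}.$$

With $\delta=x-x'$ we have $|v_k^\sigma(x)-v_k^\sigma(x')|\le2\max_{i<k}|\delta_i|$. Hence $G^\sigma$ is $1$-Lipschitzian, and

$$\langle G^\sigma(x)-G^\sigma(x'),\delta\rangle\ge\sum_k5^{-k}\Big(\frac12\delta_k^2-2\sum_{i<k}\delta_i^2\Big)=0 .$$

Let $N=N(x,\sigma)$ be the least $k$ with $\sigma_kx_k\le a_k/2$, and set

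$$\Lambda(x,\sigma)=\frac12\sum_{k<N}a_k+(\sigma_Nx_N)_+ .$$

If there is no such $k$, set $N=\Lambda=+\infty$. When $N$ is finite, $v_k^\sigma(x)=0$ for $k>N$. So changing the signs $\sigma_k$ with $k>N$ affects neither $G^\sigma(x)$ nor $\Lambda(x,\sigma)$.

Let $\zeta:[0,+\infty)\to\ell^2$ be the polygonal curve with $\zeta(j)=e_{j+1}/2$ for $j=0,1,\dots$, where $(e_j)_j$ is the standard basis. It is bounded and $1$-Lipschitzian, and it has no norm cluster point as $t\to+\infty$. Define

$$F(x)=\{(G^\sigma(x),\zeta(t))\mid\sigma\in\{-1,1\}^{\mathbb N},\ \Lambda(x,\sigma)\le t<+\infty\}.$$

The values are bounded. They are nonempty because one may take $\sigma_1x_1\le0$.

*The values are closed.* If $(G^{\sigma^n}(x),\zeta(t_n))\in F(x)$ converges, then $(t_n)_n$ is bounded. Pass to a subsequence with $t_n\to t$ and $\sigma^n\to\sigma$ coordinatewise. Since $\sum a_k=+\infty$, the numbers $N(x,\sigma^n)$ are bounded. Thus, for large $n$, $G^{\sigma^n}(x)=G^\sigma(x)$ and $\Lambda(x,\sigma^n)=\Lambda(x,\sigma)$. So the limit lies in $F(x)$.

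*Condition $(M_2)$ holds.* Let $(G^\sigma(x),\zeta(t))\in F(x)$, $N=N(x,\sigma)$ and $x'\in C$. We may change $\sigma_{N+1}$ so that $\sigma_{N+1}x'_{N+1}\le0$. Then $N'=N(x',\sigma)\le N+1$. In each of the cases $N'<N$, $N'=N$ and $N'=N+1$, the definition gives

$$\Lambda(x',\sigma)\le\frac12\sum_{k<N}a_k+(\sigma_Nx_N')_+\le\Lambda(x,\sigma)+\|x-x'\|.$$

Hence $w'=(G^\sigma(x'),\zeta(t+\|x-x'\|))$ belongs to $F(x')$ and has the required properties.

*There is no solution.* Suppose that $x$ and $(G^\sigma(x),\zeta(t))\in F(x)$ solve (1.1). Testing with $y=v^\sigma(x)\in C$ gives $x=v^\sigma(x)$. By induction, $x_k=\sigma_ka_k$ for all $k$. Then $\Lambda(x,\sigma)=+\infty$, a contradiction.

## 4. Solutions with maximal monotone operators in reflexive spaces

The obstruction in Example 3.1 disappears when $(M_L)$ holds on a uniform neighborhood of the constraint set. The idea is to make $w$ part of the unknown, so that Theorem 3.1 yields its convergence as well.

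We use two classical facts about a maximal monotone operator $A$ on a reflexive space. If $\operatorname{dom}A$ is bounded, then $A$ is onto [6]. If the interior of a closed ball meets $\operatorname{dom}A$, then the sum of $A$ and the normal cone mapping of the ball is maximal monotone [20].

**Theorem 4.1.** *Let $X$ be reflexive and $A:X\to2^{X^*}$ maximal monotone. Let $U$ be a bounded closed convex set containing $\operatorname{dom}A+\overline B(0,r)$ for some $r>0$. If $F$ has nonempty closed bounded values and satisfies $(M_L)$ on $U$, then $0\in A(x)+F(x)$ for some $x$.*

**Proof.** By $(M_L)$, the number $M=\sup\{\|w\|\mid w\in F(U)\}$ is finite. Put $\rho=\sup\{\|z\|\mid z\in\operatorname{dom}A\}$. For $b,c\in X^*$ define

$$k(b,c)=\sup\Big\{\sum_it_i\langle b_i-c,z_i\rangle-\rho\Big\|b-\sum_it_ib_i\Big\|\Big\},$$

where the supremum runs over finite families with $t_i\ge0$, $\sum_it_i=1$ and $-b_i\in A(z_i)$. If $-c\in A(z)$, monotonicity gives $\langle b_i-c,z_i\rangle\le\langle b_i-c,z\rangle$. Hence

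$$k(b,c)\le\langle b-c,z\rangle\qquad\text{whenever }-c\in A(z). \tag{4.1}$$

Since $A$ is onto, $k$ is finite and $k(b,b)\le0$. The one-point family $b_1=b$ then shows that $k(b,b)=0$. By its definition, $k$ is $\rho$-Lipschitzian in each variable and convex in $c$. Taking convex combinations of two families shows that it is concave in $b$.

Fix $R_1>M(1+\operatorname{diam}U/r)$. On the weakly compact convex set $U\times\overline B_{X^*}(0,R_1)\subset X\times X^*$, consider

$$\widehat F(x,b)=\{(w-b,x)\mid w\in F(x)\},\qquad K\big((x,b),(y,c)\big)=k(b,c).$$

The bifunction $K$ is admissible and $\widehat F$ has closed values. The linear mapping $(x,b)\mapsto(-b,x)$ is bounded and skew, so $\widehat F$ satisfies $(M_{L'})$ for some $L'$. The gap function is the sum of two nonnegative terms:

$$\sup_{y\in U}\langle w-b,x-y\rangle+\sup_{\|c\|\le R_1}\{\langle b-c,x\rangle-k(b,c)\}.$$

By Theorem 3.1 and (4.1), there are $(x_n,b_n)\to(x,b)$ in norm and $w_n\in F(x_n)$ such that

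$$\sup_{y\in U}\langle w_n-b_n,x_n-y\rangle\to0, \tag{4.2}$$

$$\langle b-c,x-z\rangle\le0\qquad\text{whenever }\|c\|\le R_1,\ -c\in A(z). \tag{4.3}$$

We first show that $\|b\|<R_1$. Choose $z_0$ with $0\in A(z_0)$. By (4.3), $\langle b,x-z_0\rangle\le0$. Since $\overline B(z_0,r)\subset U$, (4.2) gives

$$r\|w_n-b_n\|\le\langle b_n-w_n,x_n-z_0\rangle+o(1)\le M\operatorname{diam}U+o(1).$$

Thus $\|b\|\le M+M\operatorname{diam}U/r<R_1$.

Next let $-c\in A(z)$ be arbitrary. For small $t>0$, the point $c_t=b+t(c-b)$ has norm at most $R_1$. Choose $z_t$ with $-c_t\in A(z_t)$. Then (4.3) gives $\langle b-c,x-z_t\rangle\le0$, and monotonicity gives $\langle b-c,z_t-z\rangle\le0$. Adding them, we get $\langle b-c,x-z\rangle\le0$. By maximality, $-b\in A(x)$.

In particular $\overline B(x,r)\subset U$. The supremum in (4.2) is therefore at least $(r-\|x_n-x\|)\|w_n-b_n\|$, and so $w_n\to b$ in norm. Since the graph of $F$ is closed, $b\in F(x)$. □

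Taking $A=\partial\varphi_C$ solves (1.1) when $X$ is reflexive, $C$ is bounded, and $F$ satisfies these hypotheses on a uniform neighborhood of $C$. For unbounded domains we have the following.

**Corollary 4.2.** *Let $X$ be reflexive, $A$ maximal monotone and $x_0\in\operatorname{dom}A$. Let $F$ have nonempty closed bounded values.*

1. *Suppose that $F$ satisfies $(M_L)$ on $\overline B(x_0,r')$, that $0<r<r'$, and that $0\notin A(x)+F(x)+tJ(x-x_0)$ whenever $\|x-x_0\|=r$ and $t>0$. Then $A+F$ has a zero in $\overline B(x_0,r)$.*
2. *Suppose that $F$ satisfies $(M_L)$ on every ball, with $L$ depending on the ball, and that*
$$\frac{\inf\{\langle v,x-x_0\rangle\mid v\in A(x)+F(x)\}}{\|x-x_0\|}\to+\infty\qquad\text{as }\|x\|\to+\infty .$$
*Then $A+F$ is onto $X^*$.*

**Proof.** For the first statement, apply Theorem 4.1 to the sum of $A$ and the normal cone mapping of $\overline B(x_0,r)$. The boundary condition forces the normal component to vanish.

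For the second, let $f\in X^*$. If $v\in A(x)+F(x)$ and $f-v\in tJ(x-x_0)$ with $t>0$, then $\langle v,x-x_0\rangle\le\|f\|\|x-x_0\|$. This is impossible on a large sphere, so the first statement applies to $F-f$. □

Values that are closed but not weakly closed arise naturally in function spaces.

**Example 4.1.** Let $\Omega\subset\mathbb R^d$ be bounded and open, $2\le p<\infty$ and $p'=p/(p-1)$. Let $\beta$ assign a nonempty compact subset of $\mathbb R^d$ to each $\xi\in\mathbb R^d$. Suppose that, for some $c>0$ and all $\sigma\in\beta(\xi)$,

$$|\sigma|\le c(1+|\xi|)^{p-1},\qquad\sigma\cdot\xi\ge c^{-1}|\xi|^p-c,$$

where $|\cdot|$ now denotes the Euclidean norm. Suppose also that for all $\xi,\xi'$ and $\sigma\in\beta(\xi)$ there is $\sigma'\in\beta(\xi')$ with

$$|\sigma-\sigma'|\le c(1+|\xi|+|\xi'|)^{p-2}|\xi-\xi'|,\qquad(\sigma-\sigma')\cdot(\xi-\xi')\ge0 .$$

Then for each $f\in L^{p'}(\Omega;\mathbb R^d)$ there are $u\in W_0^{1,p}(\Omega)$ and $\sigma\in L^{p'}(\Omega;\mathbb R^d)$ such that

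$$\operatorname{div}\sigma=\operatorname{div}f,\qquad\sigma\in\beta(\nabla u)\ \text{ a.e. in }\Omega .$$

To see this, take $X=L^p(\Omega;\mathbb R^d)$. Let $A$ be the normal cone mapping of the closed subspace $\nabla W_0^{1,p}(\Omega)$, and let $F(v)$ be the set of measurable selections of $\beta\circ v$. These sets are nonempty, closed and bounded in $X^*$. The admissible quadruples $(\xi,\xi',\sigma,\sigma')$ form a closed set with compact sections in $\sigma'$, so $\sigma'$ can be chosen as a Borel function of $(\xi,\xi',\sigma)$. Hölder's inequality then gives $(M_L)$ on every ball, and Corollary 4.2(2) applies.

For instance, on $\mathbb R^2=\mathbb C$ one can take

$$\beta(\xi)=\{|\xi|^{p-2}\xi+\xi+z\mid z^2=|\xi|\xi\}.$$

The two-valued mapping $re^{i\theta}\mapsto\pm re^{i\theta/2}$ is nonexpansive, so the hypotheses hold. This $\beta$ has no continuous selection near $0$.

## 5. Equilibrium problems: discussion and conclusion

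The usual route from (1.1) to an equilibrium problem in the sense of [3] uses the bifunction

$$\Phi(x,y)=\sup_{w\in F(x)}\langle w,y-x\rangle+\varphi(y)-\varphi(x).$$

This bifunction does not distinguish $F(x)$ from its weak\* closed convex hull, and it lets $w$ depend on $y$. For example, take $C=[-1,1]$, $\varphi=0$ and $F\equiv\{-1,1\}$. Every point solves the equilibrium problem, whereas only $\pm1$ solve (1.1). As explained in [1, Section 5], returning to (1.1) requires convexity and compactness properties of the values. Theorem 3.2(1) and Theorem 4.1 use neither, and they provide a single $w^*\in F(x^*)$ that serves for all $y$.

The assumption on $C$ in Theorem 3.2 is optimal among bounded closed convex sets. If such a set is not weakly compact, James' theorem [13] gives a functional $w$ that does not attain its infimum on it. Then (1.1) has no solution for $\varphi=0$ and the constant mapping $F\equiv\{w\}$.

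Consequently, a nonempty bounded closed convex subset of a Banach space is weakly compact if and only if every problem (1.1) on it with a closed-valued projectively cocoercive cost operator is solvable. Our proof locates the solution by variational principles and, unlike the finite dimensional results of [1,2], does not provide an algorithm.
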